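# Near-linear and subcubic algorithms for two-line regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the following problem. Observations $(x_1,y_1),\dots,(x_n,y_n)$ in the plane are given, with positive weights $w_i$. Two linear functions $f$ and $g$ are wanted that minimize the $l_\infty$–error

$$D_\infty(f,g)=\max_i\; w_i\min\{|y_i-f(x_i)|,\ |y_i-g(x_i)|\}.$$

We solve this problem exactly with $O(n\log^4 n)$ arithmetic operations and comparisons; we know of no earlier subquadratic algorithm. The main step is an $O(n\log^2 n)$ test of whether $n$ vertical segments can be stabbed by two non-vertical lines. For the $l_2$–error we give an exact randomized algorithm that uses $O(n^{19/7+\eta})$ expected real RAM operations for any $\eta>0$. This improves the classical cubic bound, and a similar saving holds for two hyperplanes in every fixed dimension. With three lines, the weighted $l_\infty$–problem is at least as hard as 3SUM.

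*Key words:* Clusterwise regression, Chebyshev approximation, least squares, line transversals, parametric search.

*AMS subject classification:* 62J05, 68U05, 68Q25.

## 1 Introduction

The two-line regression problem arises when a sample mixes two populations, each following its own linear law, and the origin of the observations is unknown. One must split the sample into two classes and fit a linear function to each. Since every observation is best assigned to the function with the smaller residual, this amounts to minimizing $D_\infty(f,g)$ or, for least squares,

$$D_2(f,g)=\Big[\sum_{i=1}^n w_i\min\{(y_i-f(x_i))^2,\ (y_i-g(x_i))^2\}\Big]^{1/2}.$$

One line can be fitted in linear time under either criterion (for $l_\infty$, by linear programming [20]). If the number of lines is part of the input, even recognizing an exact fit is NP–complete [21]. Two lines are the first case in which the criterion is not convex.

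The $l_2$–problem was treated by Lenstra, Lenstra, Rinnooy Kan and Wansbeek [18], and its multidimensional version by Hayes and Larman [15]; see also Lauer [17]. The known exact method inspects the partitions that a pair of functions can induce. With $d$ independent variables there are $O(n^{2d+1})$ of them, which gives time $O(n^3)$ in the plane. To our knowledge no smaller worst-case exponent has been obtained.

The $l_\infty$–problem, with equal weights, is formulated by Chepoi, Cogneau and Fichet [10, Section 3.2], who take it as the model for their $p$–isotonic regression. They identify it with the *two-line center problem* of covering a planar set by two strips of least maximum width. That problem was solved in $O(n^2\log^5 n)$ time by Agarwal and Sharir [2] and in $O(n^2\log^2 n)$ time by Jaromczyk and Kowaluk [16]. Near-linear algorithms are known when the direction of a strip is prescribed, or when an approximation suffices [4, 11].

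The two problems are not the same, because width is measured orthogonally and residuals vertically. For instance, the set $\{0,1\}\times\{0,1,2\}$ is covered by two strips of width zero. That partition has regression error $1$, whereas the optimal error is $1/2$. Vertical residuals turn out to have a monotonicity property which allows a near-linear algorithm.

Our results are the following.

* The weighted two-line $l_\infty$–problem in the plane can be solved deterministically in $O(n\log^4 n)$ time (Proposition 2). By duality, the same bound holds for finding two smallest congruent disks that together meet $n$ given lines in the plane. For the latter problem, constant-factor approximations in arbitrary dimension are given in [14].
* For fixed $d$ and $\eta>0$, the $l_2$–problem with two linear functions of $d$ variables can be solved in expected time $O(n^{2d+1-2d/(d^2+4d+2)+\eta})$ (Proposition 3). For $d=1$ this is $O(n^{19/7+\eta})$.
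* A near-linear algorithm for the weighted $l_\infty$–problem with three lines would give one for 3SUM (Proposition 4).

The idea behind the first result is this. One of the two lines can be chosen from $O(n)$ candidates, but the observations missed by a candidate are too many to be listed. We rank the observations to the left of the crossing point by how hard they are to reach for the lower line, and again for the upper line. As the crossing point moves to the right, a later observation can overtake an earlier one, but the reverse never happens, *in either ranking*. This lets us find, in polylogarithmic time, the observations missed by one line that constrain the other most. The property of a single ranking is a form of total monotonicity [3]; what we need is a way to search in two such rankings at once.

Time is counted in the real RAM model. Section 2 uses only arithmetic operations and comparisons. In Section 3, as in [1], operations on real polynomials of bounded degree also have unit cost. No general position is assumed, and abscissae may be repeated.

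## 2 Two-line $l_\infty$–regression problem

A value $\epsilon\ge0$ is *feasible* if $D_\infty(f,g)\le\epsilon$ for some $f,g$. Put $a_i=y_i-\epsilon/w_i$ and $b_i=y_i+\epsilon/w_i$. Then $\epsilon$ is feasible if and only if each segment $I_i=\{x_i\}\times[a_i,b_i]$ is met by one of two lines. Here a *line* is the graph of a linear function, and such a pair of lines is called a *solution*.

In Sections 2.1–2.4 the vertical segments are arbitrary. Their endpoints are $A_i=(x_i,a_i)$ and $B_i=(x_i,b_i)$. The slope of the line through $P$ and $Q$ is denoted by $\mathrm{sl}(P,Q)$.

### 2.1 Candidate lines

We first add two long segments. Let $Y$ bound all $|a_i|$ and $|b_i|$, let $W=\max x_i-\min x_i+1$, and let $\delta$ be the least positive difference of two abscissae ($\delta=1$ if there is none). The new segments have abscissae $\min x_i-1$ and $\max x_i+1$, and their endpoints have heights $\pm Y(1+2W/\delta)$.

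A line meeting old segments at two different abscissae has slope at most $2Y/\delta$ in absolute value, so it meets both new segments. Any other line of a solution can be replaced by a horizontal line of height in $[-Y,Y]$. Thus, if a solution exists, there is one in which both lines meet both new segments.

Number all the segments so that $x_1\le\dots\le x_n$, and let $t_1<\dots<t_m$ be the distinct abscissae; note that $m\ge3$. Put

$$L_k=\{i:x_i\le t_k\},\qquad R_k=\{i:x_i>t_k\}.$$

The numbers $k=1,\dots,m-1$ are called *cuts*. For each cut define two sets of lines:

$$F_k=\{f:\ f(x_i)\le b_i \text{ for } i\in L_k,\ \ f(x_i)\ge a_i\text{ for } i\in R_k\},$$

$$G_k=\{g:\ g(x_i)\ge a_i \text{ for } i\in L_k,\ \ g(x_i)\le b_i\text{ for } i\in R_k\}.$$

A line of $F_k$ is *tight* in $F_k$ if it contains some $B_j$ with $j\in L_k$ or some $A_i$ with $i\in R_k$. Tightness in $G_k$ is defined with the letters $A$ and $B$ exchanged.

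We shall use two symmetries. The *mirror* $(x,y)\mapsto(x,-y)$ keeps the numbering and the cuts, and exchanges $F_k$ with $G_k$. The *half-turn* $(x,y)\mapsto(-x,-y)$ exchanges left and right, preserves slopes, and maps $F_k$ and $G_k$ to the sets $F_{m-k}$ and $G_{m-k}$ of the new family. Both preserve tightness.

The following lines, at most $3n$ in number, are the *candidates*:

(a) for each $i>1$, the line of largest slope through $A_i$ and some $B_j$ with $x_j<x_i$;

(b) for each $j<n$, the line of largest slope through $B_j$ and some $A_i$ with $x_i>x_j$;

(c) for each cut $k$, the line of largest slope $\sigma_k$ through some $B_j$, $j\in L_k$, and some $A_i$, $i\in R_k$.

The line in (c) is unique: given two such lines, the point $B_j$ of the lower one and the point $A_i$ of the upper one would give a larger slope.

For a line $f$, let $k(f)$ be the least $k\in\{1,\dots,m\}$ such that $f(x_i)\ge a_i$ for all $i\in R_k$.

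**Lemma 1** *If a solution exists, then the given family or its mirror image has a solution $(f,g)$ such that $f$ is a candidate, $k=k(f)$ is a cut, $f$ is tight in $F_k$, and $g$ is tight in $G_k$.*

**Proof:** Take a solution in which both lines meet $I_1$ and $I_n$, named so that $f-g$ is non-decreasing. For some $k\in\{0,\dots,m\}$ we have $f\le g$ at $t_1,\dots,t_k$ and $f\ge g$ at the remaining abscissae. At every $x_i$ the lower line has height at most $b_i$ and the upper line has height at least $a_i$. Hence the inequalities defining $F_k$ and $G_k$ hold. Since both lines meet $I_1$ and $I_n$, we may replace $k=0$ by $1$ and $k=m$ by $m-1$. So $k$ is a cut.

Let $H$ index the segments met by $f$. Consider the lines lying weakly below all $B_j$, $j\in L_k\cup H$, and weakly above all $A_i$, $i\in R_k\cup H$; the line $f$ is one of them. Such a line of slope $s$ exists if and only if $a_i-sx_i\le b_j-sx_j$ for all these pairs $i,j$. The least possible slope is therefore the largest $\mathrm{sl}(B_j,A_i)$ over those pairs with $x_j<x_i$, and the corresponding line passes through a maximizing pair. This line is a candidate: of type (a) if $i\in L_k$, of type (b) if $j\in R_k$, and of type (c) otherwise. It belongs to $F_k$ and meets all segments of $H$, so we replace $f$ by it.

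In the same way, replace $g$ by a line of $G_k$ whose mirror image $\bar g$ is a candidate of the mirror family. Let $k^*=\max\{k(f),k(\bar g)\}$, where $k(\bar g)$ refers to the mirror family. Then $k^*\le k$, $f\in F_{k^*}$ and $g\in G_{k^*}$.

A candidate contains points $B_j$ and $A_i$ with $x_j<x_i$, and for any cut $l$ we have $j\in L_l$ or $i\in R_l$. Hence a candidate is tight in every $F_l$ that contains it. So both lines are tight at $k^*$. If $k^*\neq k(f)$, apply the mirror and exchange the lines. □

### 2.2 Orders on the segments

Fix a cut $k$ and consider the two families of lines

$$f^L_{s}(x)=\min_{l\in L_k}\{b_l+s(x-x_l)\},\qquad f^R_{s}(x)=\max_{l\in R_k}\{a_l+s(x-x_l)\}.$$

Each of these lines belongs to $F_k$ exactly when $s\ge\sigma_k$, and for these $s$ they are precisely the tight lines of $F_k$. For $i\in L_k$ put

$$\lambda(i)=\max\{\mathrm{sl}(B_l,A_i):x_l<x_i\},$$

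$$\mu_k(i)=\min\{\mathrm{sl}(A_i,B_l):x_i<x_l\le t_k\},$$

$$\nu_k(i)=\max\{\mathrm{sl}(A_i,A_l):x_l>t_k\},$$

where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. As an exception, put $\lambda(i)=+\infty$ if $b_l<a_i$ for some $l$ with $x_l=x_i$.

**Lemma 2** *Let $s\ge\sigma_k$ and $i\in L_k$. Then $f^L_s$ meets $I_i$ if and only if $\lambda(i)\le s\le\mu_k(i)$, and $f^R_s$ meets $I_i$ if and only if $s\le\nu_k(i)$.*

**Proof:** A line of $F_k$ meets $I_i$ exactly when its height at $x_i$ is at least $a_i$. For $f^L_s$ this means that $b_l+s(x_i-x_l)\ge a_i$ for all $l\in L_k$. The indices with $x_l\le x_i$ give $s\ge\lambda(i)$, and the others give $s\le\mu_k(i)$. For $f^R_s$ it means that $a_l+s(x_i-x_l)\ge a_i$ for some $l\in R_k$. □

We call $-\lambda$, $\mu$ and $\nu$ the *keys*. Each key defines, for every cut $k$, a linear order $\prec_k$ on $\{1,\dots,n\}$. The elements of $L_k$ come first, by increasing key. Ties are broken by decreasing $x_i$, then by decreasing $a_i$, and then by index. The elements of $R_k$ follow, by increasing index.

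By Lemma 2, the elements of $L_k$ missed by a tight line of $F_k$ form a union of initial intervals of these three orders. The next lemma is the main observation.

**Lemma 3** *For each of the three keys, if $i<j$ and $j\prec_k i$, then $j\prec_{k'}i$ for all cuts $k'\ge k$.*

**Proof:** The hypothesis forces $i,j\in L_k$. At a fixed abscissa, each key is a non-increasing function of the height of the lower endpoint. So if $x_i=x_j$, the relative order of $i$ and $j$ is decided by $a_i,a_j$ and the indices, and it does not change.

Let $x_i<x_j$. Then $j\prec_k i$ means that the key of $j$ is at most the key of $i$. There is nothing to prove for $-\lambda$, which does not depend on the cut. Put $\theta=\mathrm{sl}(A_i,A_j)$. For every point $P$ to the right of $x_j$,

$$\mathrm{sl}(A_i,P)=\alpha\theta+(1-\alpha)\,\mathrm{sl}(A_j,P)\quad\text{for some }0<\alpha<1. \tag{1}$$

Consider $\nu$. If no point $A_l$, $l\in R_k$, lies strictly above the line $A_iA_j$, then (1) gives $\mathrm{sl}(A_j,A_l)\le\mathrm{sl}(A_i,A_l)$ for all $l\in R_k$. Hence $\nu_k(j)\le\nu_k(i)$. Otherwise $\nu_k(i)>\theta$, and (1), applied to the point attaining $\nu_k(i)$, gives $\nu_k(j)>\nu_k(i)$. Since $R_{k'}\subseteq R_k$, the first alternative persists.

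Consider $\mu$, and assume $\mu_k(j)\le\mu_k(i)$. The value $\mu_k(i)$ is finite, so $\mu_k(j)=\mathrm{sl}(A_j,B_l)$ for some $l$ with $x_j<x_l\le t_k$. We have

$$\mathrm{sl}(A_j,B_l)\le\mu_k(i)\le\mathrm{sl}(A_i,B_l),$$

and (1) yields $\theta\ge\mu_k(i)$. If $\mu_{k'}(i)=\mu_k(i)$, then $\mu_{k'}(j)\le\mu_k(j)\le\mu_{k'}(i)$. Otherwise $\mu_{k'}(i)=\mathrm{sl}(A_i,B_h)<\theta$ for some $h$ with $t_k<x_h\le t_{k'}$. Then (1) gives $\mu_{k'}(j)\le\mathrm{sl}(A_j,B_h)<\mu_{k'}(i)$. □

**Lemma 4** *After $O(n\log^2n)$ preprocessing, any key can be evaluated in $O(\log n)$ time. Computing a candidate, computing $k(f)$, and testing whether $f\in F_k$ each take $O(\log^2n)$ time.*

**Proof:** These are standard searches on the lower hulls of the points $B_l$ and the upper hulls of the points $A_l$, taken over ranges of consecutive abscissae. We describe a construction suited to Section 2.5.

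Keep the lowest $B_l$ and the highest $A_l$ at each abscissa, and build a balanced binary tree on $t_1,\dots,t_m$. Each node stores the hulls of all prefixes and suffixes of its range. Every range is then the union of at most two ranges with stored hulls.

To store the prefix hulls of a node, link the last point of each prefix to its predecessor on the hull of that prefix. Every prefix hull is a path of links, and pointers that skip $1,2,4,\dots$ links permit binary search along it. Suffixes are treated alike. Thus a tangent from a point outside a range, or a supporting line of given slope, is found in $O(\log n)$ time. Each link is obtained by tangent searches in at most two hulls stored at the children of the node. Building the levels from the bottom up takes $O(n\log^2n)$ time.

A key, or a candidate of type (a) or (b), is given by a tangent. The test $f\in F_k$ compares $f$ with two supporting lines, and $k(f)$ is found by binary search with such comparisons.

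For (c), treat each of the at most two hulls covering $L_k$ separately, and take the larger resulting slope. An edge of such a hull has at least the slope sought exactly when its line lies weakly above all $A_i$, $i\in R_k$. A binary search over the edges therefore finds the point of contact $B_j$, and one tangent search finds $A_i$. □

### 2.3 Searching in two orders

Let $\prec_k$ be the orders defined by a key of the given family, and $\prec'_k$ those defined by a key of the mirror family. The mirror changes neither the numbering nor the cuts, so *both sequences satisfy Lemma 3*.

Say that $j$ *dominates* $i$ at $k$ if $j\prec_k i$ and $j\prec'_k i$. By Lemma 3, such a domination continues at all later cuts if $j>i$, and it held at all earlier cuts if $j<i$. An element of a set $U$ is *minimal in $U$ at $k$* if no element of $U$ dominates it at $k$.

We build a binary tree whose nodes are intervals of cuts. The root is $[1,m-1]$. A node $[k_1,k_2]$ is a leaf if $k_2=k_1+1$. Otherwise its children are $[k_1,k_0]$ and $[k_0,k_2]$, where $k_0=\lfloor(k_1+k_2)/2\rfloor$.

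Each node receives a set $U$, and the root receives $\{1,\dots,n\}$. An inner node treats each $i\in U$ by the first applicable rule:

(i) If $i$ is minimal in $U$ at both $k_1$ and $k_2$, store it in the list of the node and send it no further.

(ii) If $i$ is minimal in $U$ at $k_0$, send it to both children.

(iii) Otherwise choose $j\in U$ dominating $i$ at $k_0$. Send $i$ only to the left child if $j>i$, and only to the right child if $j<i$.

The list of the node is sorted by $\prec_{k_1}$. A leaf stores one list for each of its two cuts $k$, consisting of the elements minimal in $U$ at $k$, sorted by $\prec_k$.

**Lemma 5** *The tree can be built in $O(n\log^2n)$ time. Given a cut $k$ and a set $M$ with a constant-time membership test, let $J$ be the longest initial interval of $\prec_k$ contained in $M$. In $O(\log^2n)$ time one can either find an element $e\in M$ with $e\preceq'_k i$ for all $i\in J$, or conclude that $J$ is empty.*

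**Proof:** First we show that an element $i$ reaches at most four nodes on each level. It follows a single path until rule (ii) is first applied to it. In the left child of that node, $i$ is minimal at the right end, because the sets $U$ shrink along the tree.

Consider any inner node in which $i$ is minimal at the right end. Rule (iii) cannot send $i$ to the left child, for then $i$ would be dominated at the right end. If rule (iii) sends it to the right child, it remains minimal at the right end. If rule (ii) applies, then $i$ is minimal at the right end of the left child and at both ends of the right child, where it stops. This accounts for at most two nodes per level. The same argument, with left and right exchanged, applies on the other side of the first split.

The sets $U$ thus have total size $O(n\log n)$. At each node we evaluate the keys at $k_1,k_0,k_2$ and sort $U$ in the corresponding orders. A scan in the order $\prec_k$, keeping the $\prec'_k$–first element seen so far, finds the minimal elements and a dominating element for each of the others. This proves the construction bound.

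Next, the list of an inner node is increasing in $\prec_k$ and decreasing in $\prec'_k$ for *every* $k\in[k_1,k_2]$. Indeed, let $i<j$ belong to the list. At $k_1$, and again at $k_2$, the element $j$ precedes $i$ in exactly one of the two orders. By Lemma 3 the set of orders in which $j$ precedes $i$ can only grow with $k$, so it is constant on $[k_1,k_2]$. A list of a leaf has the same property at its own cut.

To answer a query, follow a path from the root to a leaf through intervals containing $k$. Let $e_1,\dots,e_q$ be a list on this path (at the leaf, the list for $k$). Adjoin fictitious elements $e_0\in M$ and $e_{q+1}\notin M$. Bisection finds a position $h$ with $e_h\in M$ and $e_{h+1}\notin M$; this does not require membership to be monotone along the list.

Since $e_{h+1}\notin J$, all elements of $J$ in the list are among $e_1,\dots,e_h$, and $e_h$ is the $\prec'_k$–first of these $h$ elements. Retain $e_h$ if $h\ge1$. Return the $\prec'_k$–first retained element, if there is one. This takes $O(\log^2n)$ membership tests and $O(\log n)$ key evaluations.

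Suppose $J\neq\emptyset$, and let $i^*$ be its $\prec'_k$–first element. Nothing dominates $i^*$ at $k$, since a dominating element would lie in $J$. Rule (iii) withholds an element from a child only if it is dominated throughout the interval of that child. Hence $i^*$ belongs to one of the inspected lists, and the returned element $e$ satisfies $e\preceq'_k i^*$. □

### 2.4 The feasibility test

Build the tree of Lemma 5 for each of the nine pairs formed by a key of the given family and a key of its mirror image. Do the same after a half-turn. Then treat each candidate $f$ as follows.

1. Compute $k=k(f)$. Discard $f$ if $k=m$ or $f\notin F_k$. Otherwise $f$ is tight in $F_k$. Let $M$ index the segments missed by $f$. This set is not listed, but membership in it can be tested in constant time.

2. Query the first nine trees with $k$ and $M\cap L_k$. By Lemma 2, $M\cap L_k$ is a union of initial intervals of the three orders $\prec_k$. So the answers give the minimum over $M\cap L_k$ of each of the three mirror keys.

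3. The tight lines of $G_k$ form two families, whose mirror images are the families $f^L_s$ and $f^R_s$ of the mirror problem. For each family, Lemma 2 and the minima from step 2 give the interval of admissible $s$ for which the line meets all segments of $M\cap L_k$.

4. Repeat steps 2 and 3 after the half-turn, which exchanges the two families and preserves $s$. This gives the corresponding intervals for $M\cap R_k$. If the two intervals of one family share a real number, report $f$ together with the corresponding line of that family.

If nothing is reported, repeat the whole procedure for the mirror image. If again nothing is reported, answer "no".

**Proposition 1** *Given $n$ vertical segments, one can find two non-vertical lines that together meet all of them, or decide that no such lines exist, in $O(n\log^2n)$ time.*

**Proof:** A reported second line meets every segment missed by $f$, so the reported pair is a solution. Conversely, steps 3 and 4 examine all tight lines of $G_{k(f)}$. By Lemma 1, a solution is reported whenever one exists. There are $O(n)$ candidates, and by Lemmas 4 and 5 each costs $O(\log^2n)$ time after $O(n\log^2n)$ preprocessing. □

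### 2.5 The optimal error

For a fixed partition the best error is the value of a linear program. Hence the feasible values form a closed ray $[\epsilon^*,\infty)$. We find $\epsilon^*$ by the parametric search of Megiddo [19], with the refinement of Cole [12].

**Proposition 2** *For $n$ observations in the plane with arbitrary positive weights, a pair of linear functions minimizing $D_\infty(f,g)$ can be found deterministically in $O(n\log^4n)$ time.*

**Proof:** In Section 2.1 take $Y=\max|y_i|+\epsilon\max(1/w_i)$. All endpoints then have fixed abscissae and heights affine in $\epsilon$. The slope and intercept of a line through two endpoints are affine in $\epsilon$ as well. Thus every comparison of the test that depends on $\epsilon$ asks for the sign of an affine function. Infinite keys are handled symbolically.

If $0$ is feasible, we are done. Otherwise we maintain an infeasible value $\epsilon^-$ and a feasible value $\epsilon^+$, initially $0$ and $\max w_i|y_i|$. We simulate the test for all $\epsilon\in(\epsilon^-,\epsilon^+)$ at once. A comparison whose root lies outside this interval has a known outcome. A root inside it can be tested by Proposition 1, and then becomes a new end of the interval.

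At the end of the simulation the test has the same answer throughout $(\epsilon^-,\epsilon^+)$. Values just above $\epsilon^-$ are infeasible, so this answer is "no" and $\epsilon^*=\epsilon^+$. One more test, at $\epsilon^*$, gives the lines.

It remains to count the tests. The comparisons come in successive batches of two kinds. A batch of the first kind consists of $O(n)$ independent sequences of comparisons. A batch of the second kind sorts sets of total size $O(n)$, for which we use networks of depth $O(\log n)$ [5]. In both cases $O(n)$ comparisons are ready at any time, and each has at most two immediate successors.

Following [12], give a ready comparison of depth $j$ the weight $4^{-j}$, and test the weighted median of the unresolved roots. This resolves at least half of the total weight. The newly ready comparisons weigh at most half of what was resolved, so the total weight falls by at least a quarter. A batch of depth $D$ therefore needs $O(D+\log n)$ tests, with $O(n)$ additional work for each.

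Built level by level, the structures of Lemmas 4 and 5 need $O(\log n)$ batches of depth $O(\log n)$. The scans in Lemma 5 use only ranks that are already known. Computing and treating the candidates needs $O(1)$ batches of depth $O(\log^2n)$. In total there are $O(\log^2n)$ tests, each taking $O(n\log^2n)$ time. □

**Corollary** *In the plane, one can decide in $O(n\log^2n)$ time whether $n$ closed strips of arbitrary widths and directions can be pierced by two points. Given $n$ lines by their equations with unit normals, two smallest congruent disks that together meet all the lines can be found in $O(n\log^4n)$ time.*

**Proof:** Choose linear coordinates $(s,h)$ in which each of the given linear forms has a nonzero coefficient of $h$. Identify the point $(s,h)$ with the function $sx+h$. A strip then has the form $a_i\le sx_i+h\le b_i$, and the distance to a line has the form $w_i|y_i-sx_i-h|$. □

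## 3 Two-line $l_2$–regression problem and its multidimensional version

In this section $x_i\in\mathbb R^d$ with $d\ge1$ fixed, and $z_i=(1,x_i)$. For $S\subseteq\{1,\dots,n\}$, let $E(S)$ be the total weighted residual sum of squares when $S$ and its complement are fitted separately. The minimum of $D_2^2$ equals the minimum of $E(S)$.

We first recall the known description of optimal partitions (see [17]). Write $f(x_i)=(u+v)\cdot z_i$ and $g(x_i)=(u-v)\cdot z_i$. Then

$$(y_i-g(x_i))^2-(y_i-f(x_i))^2=4\,(y_i-u\cdot z_i)(v\cdot z_i).$$

Take an optimal pair and move $u,v$ slightly to a generic position, which only breaks ties. Dividing $v$ by its last coordinate at most exchanges the two classes. So some optimal set has the form

$$S(\rho,\tau)=\{i:\rho_i=\tau_i\}.$$

Here $\rho$ is the sign vector of an open cell in the arrangement $\mathcal A$ of the hyperplanes $y_i-u\cdot z_i=0$ in $\mathbb R^{d+1}$. Likewise $\tau$ is the sign vector of an open cell in the arrangement $\mathcal B$ of the hyperplanes $v\cdot z_i=0$ in $\mathbb R^d\times\{1\}$.

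We may perturb both arrangements symbolically into general position. This keeps all the sign vectors of open cells, and additional ones only add legitimate partitions. The values $E(S)$ are always computed from the original data.

The value $E(S)$ depends on $S$ only through the moments

$$\Phi(S)=\Big(\sum_{i\in S}w_iz_iz_i^{T},\ \sum_{i\in S}w_iy_iz_i\Big)\in\mathbb R^c,\qquad c=\tfrac12(d+1)(d+4).$$

More precisely, let $(Q_0,h_0)$ be the moments of the whole sample. Then $E(S)<T$ if and only if $\Phi(S)\in K_T$, where $K_T$ consists of the pairs $(Q,h)$ such that

$$\sum_iw_iy_i^2+p^TQp-2h\cdot p+q^T(Q_0-Q)q-2(h_0-h)\cdot q<T$$

for some $p,q\in\mathbb R^{d+1}$. By quantifier elimination, $K_T$ is a semialgebraic set whose description complexity depends only on $d$. This description also covers singular matrices $Q$.

We use three published results.

* An arrangement of $n$ hyperplanes in $\mathbb R^{d+1}$, with its adjacencies, can be constructed in $O(n^{d+1})$ time [13].
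* For $n$ hyperplanes in $\mathbb R^d$ and $1\le r\le n$, the space can be cut into $O((n/r)^d)$ possibly unbounded simplices, the interior of each being met by at most $r$ hyperplanes. This takes $O(n(n/r)^{d-1})$ time for $d\ge2$ [9], and is done by sorting for $d=1$.
* For any $\eta>0$, a family of $N$ semialgebraic sets of constant description complexity in $\mathbb R^c$ can be preprocessed in $O(N^{c+\eta})$ expected time, so that the sets containing a query point can be counted in $O(\log N)$ time [1].

Now we describe the algorithm. Cut the space of $\mathcal B$ into simplices, with

$$r=\lceil n^{2/(d^2+4d+2)}\rceil.$$

Fix a simplex $\Delta$, and let $C$ index the hyperplanes meeting its interior. For $i\notin C$ the sign $\tau_i$ is constant in this interior. On $C$ we allow all the $O(r^d)$ sign patterns of the subarrangement of $\mathcal B$ indexed by $C$. Let $E_\Delta$ be the least value of $E(S(\rho,\tau))$ over these $\tau$ and all cells $\rho$ of $\mathcal A$. The optimum is $\min_\Delta E_\Delta$.

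The moments split as

$$\Phi(S(\rho,\tau))=\Phi_{\rm out}(\rho)+\Phi_{\rm in}(\rho|_C,\tau|_C), \tag{2}$$

where the two terms sum over the indices outside and inside $C$. Although $\rho$ takes $O(n^{d+1})$ values, $\rho|_C$ takes only $O(r^{d+1})$.

To decide whether $E_\Delta<T$, group the cells $\rho$ by the pattern $\rho|_C$. For each group, preprocess the $O(r^d)$ translates $K_T-\Phi_{\rm in}(\rho|_C,\tau|_C)$. Query them with the points $\Phi_{\rm out}(\rho)$ of that group. By (2), $E_\Delta<T$ exactly when some query point lies in one of the translates of its group.

Finally, following the idea of Chan [8], examine the simplices in random order, keeping the best value $T$ found so far. Compute $E_\Delta$ by enumeration only for the first simplex and for those with $E_\Delta<T$.

**Proposition 3** *For fixed $d\ge1$ and $\eta>0$, and arbitrary data with positive weights, a pair of linear functions of $d$ variables minimizing $D_2(f,g)$ can be found in expected time*

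$$O\big(n^{\,2d+1-\frac{2d}{d^2+4d+2}+\eta}\big).$$

*For two lines in the plane this is $O(n^{19/7+\eta})$. The answer is always exact.*

**Proof:** Correctness was shown above, so only the time remains. Construct $\mathcal A$ once, together with a spanning tree of the adjacency graph of its cells.

For a given $\Delta$, traverse this tree. Each step changes one sign $\rho_i$. If $i\notin C$, update $\Phi_{\rm out}$ in constant time. If $i\in C$, find the new group in a precomputed table of adjacent patterns. Thus all query points are computed and grouped in $O(n^{d+1})$ time. The table and the vectors $\Phi_{\rm in}$ cost $O(r^{2d+2})$.

Since $d+1+dc=\frac12(d+1)(d^2+4d+2)$, our choice of $r$ gives $r^{d+1+dc}=O(n^{d+1})$. Hence the test for one simplex takes expected time

$$O\big(r^{d+1}(r^d)^{c+\eta}+n^{d+1}\log n\big)=O(n^{d+1+\eta}).$$

Multiplying by the number $O((n/r)^d)$ of simplices gives the stated bound.

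The $j$th simplex is strictly better than all its predecessors with probability at most $1/j$. So the expected number of enumerations is $O(\log n)$. Each costs $O(n^{d+1}r^d)$, and their total is within the bound because $r^2=O(n)$. □

## 4 Three-line $l_\infty$–regression problem

The 3SUM problem asks whether three sets $P,Q,Z$ of at most $N$ numbers contain elements with $p+q=z$. It was recently solved in truly subquadratic time [6], but the best exponent we know of is $1.921$, for integers [22], which is far from linear. We show that extending Proposition 1 or 2 to three lines would make it near-linear. Related reductions for center problems with balls appear in [7].

**Proposition 4** *An instance of 3SUM can be transformed in $O(N\log N)$ time into $O(N)$ vertical segments of positive length that can be stabbed by three non-vertical lines if and only if the instance has a solution. Hence 3SUM reduces, within the same bounds, to the weighted three-line $l_\infty$–regression problem.*

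**Proof:** Scale the numbers into $[-1/100,1/100]$. Take the base lines $y=0$, $y=10$ and $y=5+15x$. At each of the abscissae $-4,4,12$, place three segments of length $2$ centered on the base lines.

The three segments at one abscissa are disjoint, so each stabbing line meets exactly one of them. The heights of the centers met by one line satisfy $|c_2-(c_1+c_3)/2|\le2$, where

$$c_1\in\{-55,0,10\},\quad c_2\in\{0,10,65\},\quad c_3\in\{0,10,185\}.$$

Only the triples lying on a base line satisfy this. The three lines are therefore $\varphi$, $10+\gamma$ and $5+15x+\chi$, where the linear *deviations* $\varphi,\gamma,\chi$ are at most $1$ in absolute value on $[-4,12]$. Add the segment $\{-2\}\times[-26,-25]$, which imposes $\chi(-2)\le0$.

At each abscissa $x\in\{-3,-1,1,3\}$ we shall use two base lines of heights $U$ and $U+10$; the third is at distance at least $10$ from $[U,U+10]$. Let $u$ and $v$ be the deviations of the lower and the upper of these two lines at $x$. Given numbers $e_1<\dots<e_l$ and multipliers $0<\alpha,\beta\le3$, add the segments

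$$\{x\}\times[\,U+\alpha e_{j+1},\ U+10+\beta e_j\,],\qquad j=0,\dots,l,$$

where $\beta e_0$ is read as $-2$ and $\alpha e_{l+1}$ as $2$.

The $j$th segment is met exactly when $u\ge\alpha e_{j+1}$ or $v\le\beta e_j$. All of them are met exactly when $u\ge\alpha e_j$ and $v\le\beta e_j$ for some $j\in\{1,\dots,l\}$. Sufficiency is immediate, and for necessity take the largest $j$ with $u\ge\alpha e_j$. We apply this construction four times.

| $x$ | $U$ | set | condition imposed, for some element of the set |
|---|---|---|---|
| $-3$ | $0$ | $P$ | $\varphi(-3)\ge\frac32p$ and $\gamma(-3)\le3p$ |
| $3$ | $0$ | $Q$ | $\varphi(3)\ge3q$ and $\gamma(3)\le\frac32q$ |
| $-1$ | $-10$ | $Z$ | $\chi(-1)\ge z$ and $\varphi(-1)\le z$ |
| $1$ | $10$ | $Z$ | $\gamma(1)\ge z'$ and $\chi(1)\le3z'$ |

Suppose all segments are met. By linearity,

$$\varphi(-1)=\tfrac23\varphi(-3)+\tfrac13\varphi(3)\ge p+q,$$

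$$\gamma(1)=\tfrac13\gamma(-3)+\tfrac23\gamma(3)\le p+q,$$

$$\chi(-1)=\tfrac23\chi(-2)+\tfrac13\chi(1)\le z'.$$

Therefore $p+q\le z\le\chi(-1)\le z'\le p+q$, and so $p+q=z$.

Conversely, let $p+q=z$. Define $\varphi$ and $\gamma$ by equality in the first two rows, and put $\chi(x)=z(x+2)$ and $z'=z$. The deviations are less than $1$ in absolute value on $[-4,12]$, and all the conditions hold.

Finally, replace each segment by its midpoint, weighted by the reciprocal of its half-length. The segments can be stabbed by three lines exactly when the optimal error is at most $1$. □

Proposition 4 uses unequal weights, and we do not know whether it holds with equal weights. We also leave open whether the two-line $l_2$–problem can be solved in near-quadratic time in the worst case, and whether its $l_1$–analogue can be solved in subcubic time.
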